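# The Optimal Order of Hypergradient Approximation in Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypergradient computed at distance $\delta$ from the lower-level solution has error $O(\delta)$, and a Newton step reduces this to $O(\delta^2)$. We ask which power of $\delta$ can be reached with $N$ evaluations of lower-level derivatives. For smooth problems with a scalar or separable lower level, the answer is exactly $3\cdot2^{N-3}$ for $N\ge3$, and a single Hessian suffices. More generally, the optimal order for the $r$-th derivative of the hyper-objective is $(r+2)2^{N-r-2}$. The case $r=0$ is the recently proved Kung–Traub conjecture. The impossibility results hold in every lower-level dimension and allow arbitrary adaptive linear measurements. They also show that the evaluations that locate the lower-level solution best cannot give the best hypergradient.

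## 1. Introduction

Hyperparameter selection and meta-learning are commonly posed as bilevel problems (Pedregosa, 2016; Franceschi et al., 2018) of the form

$$
\min_{x\in\mathbb R^m}\Phi(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^n}g(x,y),\tag{1}
$$

where $g(x,\cdot)$ is strongly convex. The hypergradient $\nabla\Phi(x)$ is the value at $y=y^*(x)$ of

$$
\widehat\nabla\Phi(x,y):=\nabla_1f(x,y)-\nabla^2_{12}g(x,y)[\nabla^2_{22}g(x,y)]^{-1}\nabla_2f(x,y).\tag{2}
$$

An algorithm only has a point $y$ at some distance $\delta$ from $y^*(x)$. We say that an estimate has *order* $p$ if its error is $O(\delta^p)$ as $y\to y^*(x)$.

Formula (2) has order one (Ghadimi & Wang, 2018). Applied after a Newton step, it has order two (Ye et al., 2024; Dong et al., 2025). Dong et al. (2025) base their NBO framework on the observation that one Hessian can serve both the Newton step and the linear system in (2). This raises a quantitative question:

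> *If every lower-level evaluation is used for both tasks, what is the highest order that $N$ evaluations can give?*

For the lower-level task alone, the answer is known. Kung & Traub (1974) constructed scalar root-finding methods of order $2^{N-1}$ and conjectured that they are optimal. Colbrook (2026) proved the conjecture. Spending $N-1$ evaluations on such a method and one on the Hessian in (2) gives a hypergradient of order $2^{N-2}$. We show that this combination is not optimal, and we determine what is.

### 1.1. Contributions

- We give a hypergradient approximation of order $3\cdot2^{N-3}$ for separable lower levels. It uses $N-1$ gradients and one Hessian. A related scheme approximates $\nabla^r\Phi$ with order $(r+2)2^{N-r-2}$.
- We prove that no method exceeds these orders. We also prove that two evaluations never give a hypergradient of order above one.
- We find all pairs of orders that one method can attain for $y^*$ and $\nabla\Phi$. Exactly two pairs are maximal.
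- We show that Hermite information, which is optimal for root-finding and for $\nabla\Phi$, is strictly suboptimal for $\nabla^2\Phi$.

### 1.2. Notation

The point $x$ is fixed. When $n=1$, we write $G(t):=\nabla_2g(x,t)$ and $\alpha:=y^*(x)$. Thus $G$ is the lower-level gradient and $G'$ is the Hessian. A derivative of $g$ is *mixed* if it involves $x$. We set $\nabla^0\Phi:=\Phi$.

## 2. A Joint Interpolation Framework

We describe the methods for $n=1$. For a separable lower level, they run on all coordinates simultaneously.

### 2.1. Hypergradient Approximation

Evaluate $G(y)$ and $H:=G'(y)$, and let $v:=G(y)/H$ be the Newton direction. Take the third evaluation at **one and a half** Newton steps, and set

$$
\widehat H:=\frac H3\sqrt{1-16\,\frac{G(y-\frac32v)}{G(y)}},\qquad
\hat y:=y-\frac{2G(y)}{H+\widehat H},\tag{3}
$$

$$
d_x:=\nabla_1f(x,\hat y)-\nabla^2_{12}g(x,\hat y)\,\widehat H^{-1}\nabla_2f(x,\hat y).\tag{4}
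$$

Here $\hat y$ is the nearby zero of the quadratic that matches the three evaluations, and $\widehat H$ is its slope there. The factor $3/2$ makes the interpolation error nearly stationary at $\alpha$. As a result, both $\hat y$ and $\widehat H$ have order three, and so does $d_x$.

### 2.2. Description of the Algorithmic Framework

By implicit differentiation, $\nabla^r\Phi(x)$ is a polynomial in

- $1/G'(\alpha),G''(\alpha),\dots,G^{(r)}(\alpha)$, and
- derivatives of $f$ and mixed derivatives of $g$ at $(x,\alpha)$.

It therefore suffices to approximate $\alpha,G'(\alpha),\dots,G^{(r)}(\alpha)$ and to evaluate the remaining derivatives once, at the final point.

---

**Algorithm 1.** Joint interpolation

**Input:** $y$ and integers $N\ge2$, $0\le r\le N-2$. Put $M:=N-r$.

1. Set $t_1=t_2=y$. Evaluate $G(y)$ and $G'(y)$.
2. For $k=2,\dots,M-1$, interpolate the data by a polynomial of degree less than $k$. Let $t_{k+1}$ be its real zero nearest to $t_k$, and evaluate $G(t_{k+1})$.
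3. Let $P_0$ be the interpolant of degree less than $M$, and set $z_0:=t_M$.
4. For $j=1,\dots,r$, let $z_j$ be the real zero of $P_{j-1}$ nearest to $z_{j-1}$. Evaluate $G^{(j)}(z_j)$ only. Let $P_j$ be the polynomial of degree less than $M+j$ matching all the data.
5. Return the real zero $\hat y=z_{r+1}$ of $P_r$ nearest to $z_r$, and the values $P_r^{(i)}(\hat y)$ for $1\le i\le r$.

---

If some $G(t_k)$ is exactly zero, then $t_k=\alpha$, and the remaining evaluations give the required derivatives exactly.

### 2.3. Examples

**Hypergradient with one Hessian.** Let $r=1$ and $\omega(t):=\prod_{i\le M}(t-t_i)$. In Step 4, the Hessian $G'(z_1)$ can be replaced by the gradient $G(\bar z)$ at

$$
\bar z:=z_1+\omega(z_1)/\omega'(z_1).\tag{5}
$$

For $N=3$ this gives (3). If an exact zero $t_k\ne y$ is encountered, a difference quotient at $t_k$ with step $|G(y)|^{2^N}$ avoids a second Hessian.

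**Hessian of $\Phi$.** For $r=2$ and $N=4$, the evaluations are $G(y)$, $G'(y)$, $G'(z_1)$ and $G''(z_2)$. They give $\nabla^2\Phi$ with order four.

## 3. Order Analysis

### 3.1. Assumptions

**Assumption 3.1.** The functions $f$ and $g$ are $C^\infty$, and $g(x,\cdot)$ is $\mu$-strongly convex for every $x$.

**Assumption 3.2.** The lower level is separable: $g(x,y)=\sum_{i=1}^ng_i(x,y_i)$.

Assumption 3.2 is automatic for $n=1$. It is needed only to attain the orders.

**Definition 3.3.** An *$N$-evaluation method* receives $(x,y)$ and makes $N$ adaptive evaluations. Each returns one derivative of $g(x,\cdot)$, of any chosen order, at any chosen point. The function $f$ and the mixed derivatives of $g$ are free. All decision rules are Borel measurable. The method is *Hermite* if it uses derivatives of positive order and evaluates order $j$ at a point only after orders $1,\dots,j-1$ at that point.

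A method has order $p$ on a class if it has order $p$ on each member. The constant may depend on the problem.

### 3.2. Attainable Orders

**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, the following hold.*

*(a) For $0\le r\le N-2$, Algorithm 1 approximates $y^*(x)$ and $\nabla^r\Phi(x)$ with order $(r+2)2^{N-r-2}$.*

*(b) For $r=1$, the one-Hessian variant (5) has the same order $3\cdot2^{N-3}$.*

*(c) Run Algorithm 1 with $r=0$ and use $\widehat H=P_0'(\hat y)$ in (4). This gives order $2^{N-1}$ for $y^*(x)$ and order $2^{N-2}$ for $\nabla\Phi(x)$.*

**Table 1.** Lower-level evaluations and hypergradient order, with exact linear solves. The first three rows do not require separability.

| Approximation | Gradients | Hessians | Order |
|---|---|---|---|
| Formula (2) (Ghadimi & Wang, 2018) | 0 | 1 | 1 |
| Shared-Hessian formula (Dong et al., 2025) | 1 | 1 | 1 |
| Newton step, then (2) (Ye et al., 2024; Dong et al., 2025) | 1 | 2 | 2 |
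| Kung & Traub (1974), then (2) | $N-2$ | 2 | $2^{N-2}$ |
| Formulas (3)–(4) (this paper) | 2 | 1 | **3** |
| Variant (5) (this paper) | $N-1$ | 1 | $\mathbf{3\cdot2^{N-3}}$ |

### 3.3. Order Barriers

Let $V$ be the space of real polynomials of degree at most $N$, with the Euclidean norm on coefficients. Fix a smooth function $\chi$ that is supported in $[-2,2]$ and equals one on $[-1,1]$. For $h\in V$, put

$$
G_h(t):=t+\chi(t)h(t).
$$

Choose an open ball $\mathcal B\subset V$ around zero, of radius at most one. Take it so small that, for $h\in\mathcal B$, we have $\frac12\le G_h'\le\frac32$ on $\mathbb R$ and the zero $\alpha(h)$ of $G_h$ lies in $(-\frac14,\frac14)$. For $m\ge2$, define

$$
g(x,y):=\int_0^{y_1}G_h(t)\,dt-x_1y_1+\frac12\sum_{i>1}y_i^2,\qquad
f(x,y):=\chi(x_2)\chi(y_1)e^{x_2}y_1.\tag{6}
$$

These problems satisfy our assumptions, as well as Assumption 3.1 of Dong et al. (2025). Writing $Y_h:=G_h^{-1}$, we have $\Phi(x)=e^{x_2}Y_h(x_1)$ near $x=0$. Hence

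$$
\theta_i(h):=Y_h^{(i)}(0)=\partial_{x_1}^i\partial_{x_2}^{r-i}\Phi(0),\qquad0\le i\le r,\tag{7}
$$

and $\theta_0=\alpha$. We take $x=0$ and starting points $(y,0,\dots,0)$.

On this family, a gradient, a Hessian-vector product or a whole derivative tensor reveals at most one linear functional of $h$. The next theorem allows any such functional.

**Theorem 3.5.** *Let a Borel method receive $y$, observe $N\ge2$ adaptively chosen linear functionals of $h$, and return estimates $\hat\theta_i$. For almost every $h\in\mathcal B$, the following hold.*

*(a) For $0\le r\le N-2$ and $q:=2^{N-r-2}$,*

$$
\limsup_{y\to\alpha}\ \max_{0\le i\le r}\ \frac{|\hat\theta_i-\theta_i|}{|y-\alpha|^{(r+2-i)q}}>0.
$$

*(b) If $N=2$, then $\limsup_{y\to\alpha}\max_{i\le1}|\hat\theta_i-\theta_i|/|y-\alpha|>0$.*

*(c) If $N\ge4$ and the method is Hermite, then $\limsup_{y\to\alpha}\max_{i\le2}|\hat\theta_i-\theta_i|/|y-\alpha|^{3\cdot2^{N-4}}>0$.*

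Together, the two theorems answer the question.

**Corollary 3.6.** *Fix $m\ge2$ and $n\ge1$, and consider the problems satisfying Assumptions 3.1 and 3.2.*

*(a) For $N\ge r+2$, the highest order of an $N$-evaluation method for $\nabla^r\Phi$ is exactly*

$$
\boxed{(r+2)\,2^{N-r-2}}.
$$

*(b) With two evaluations, the highest order for $\nabla\Phi$ is one.*

*(c) Let $N\ge3$ and $q=2^{N-3}$. One method can have order $p_0$ for $y^*$ and order $p_1$ for $\nabla\Phi$ if and only if, componentwise,*

$$
(p_0,p_1)\le(4q,2q)\qquad\text{or}\qquad(p_0,p_1)\le(3q,3q).
$$

*(d) For $N\ge4$, Hermite methods have order at most $3\cdot2^{N-4}$ for $\nabla^2\Phi$, whereas the optimum is $4\cdot2^{N-4}$.*

*All impossibility statements remain true without Assumption 3.2.*

**Remark 3.7.** Suppose that one first solves the lower level with $N-r$ evaluations and then plugs in $G',\dots,G^{(r)}$ evaluated at the result. The best order is then $2^{N-r-1}$, so joint design gains exactly a factor $(r+2)/2$. Part (c) shows that the two tasks also compete. Once the order for $y^*$ exceeds $3q$, the best hypergradient order drops from $3q$ to $2q$.

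**Remark 3.8.** The quadratic bound in Section 2.1 of Dong et al. (2025) uses a second Hessian, at the Newton point. Part (b) shows that some third evaluation is unavoidable. This does not affect their complexity theorems.

### 3.4. Proof Sketch

After $k$ measurements, the undetected perturbations of $h$ form a subspace $K_k$. Let $\rho_j(K_k)$ be the largest value of $|\varphi^{(j)}(\alpha)|$ over unit vectors $\varphi\in K_k$ whose lower derivatives vanish at $\alpha$. The root is then uncertain by about $\min\{\delta,\rho_0(K_k)\}$.

The next measurement must be chosen before this uncertainty is resolved. Differentiating along the possible movements of the root gives, up to constants,

$$
\rho_j(K_{k+1})\gtrsim\min\bigl\{\rho_j(K_k),\ \min\{\delta,\rho_0(K_k)\}\,\rho_{j+1}(K_k)\bigr\}.
$$

Thus every $\rho_j(K_{N-r})$ with $j\le r$ is at least of order $\delta^{2q}$.

A second recursion controls how the derivatives at the root interact. It shows that cancellation costs at most a factor $\delta^q$ per derivative. Finally, the last $r$ measurements cannot detect every perturbation in an $(r+1)$-dimensional space. An error of order $\delta^{2q+rq}$ remains.

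## 4. An Illustration

Let $f(x,y)=y$ and $\nabla_2g(x,y)=y+ay^2+by^3-x$ near the origin, so that $\nabla\Phi(0)=1$. Starting at $y=\delta$, Taylor expansion gives the following errors.

| Approximation | Evaluations | Error |
|---|---|---|
| Shared-Hessian formula | 2 | $-2a\delta+O(\delta^2)$ |
| Newton step, then (2) | 3 | $-2a^2\delta^2+O(\delta^3)$ |
| Formulas (3)–(4) | 3 | $2ab\delta^3+O(\delta^4)$ |

## 5. Conclusion

For smooth separable lower levels, we have determined the optimal order of approximation of every derivative of the hyper-objective. The results are local, assume exact evaluations, and do not concern the number of outer iterations. For non-separable lower levels, the barriers hold, but we do not claim that they are attained.

# Appendix

Section A discusses related work. Section B contains the proofs.

## A. More Related Works

**Hypergradient accuracy.** Ablin et al. (2020) studied quadratically small gradient errors under the name super-efficiency. Ye et al. (2024) obtained such errors for bilevel problems by Newton preconditioning. Oracle lower bounds such as those of Chen et al. (2026) concern a different quantity, the cost of finding a stationary point.

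**Optimal root-finding.** Woźniakowski (1976) proved the Kung–Traub bound for Hermite information. Colbrook (2026) proved it for arbitrary derivative evaluations and arbitrary deterministic rules. Castro Marín (2026) treats a version for systems. These results concern the root alone, and we do not claim the case $r=0$ as new. Our $\rho_j$ are quotients of Wronskian-type determinants, so Lemma B.3 is close in spirit to Colbrook's approach. We prove it because the cases $r\ge1$ need it for every $j\le r$.

**Techniques.** Steps 1–3 of Algorithm 1 are the classical interpolatory iteration. Step 4 follows the pattern of Abel–Goncharov interpolation. Placing a node to cancel a leading error term goes back to Jarratt (1969) and Brent (1975). Gaussian conditioning on adaptive linear information is standard (Traub et al., 1988). Lemma B.1 is a semialgebraic variant of the classical estimates for logarithmic derivatives of polynomials.

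## B. Detailed Proofs

### B.1. Proof of Theorem 3.4

It suffices to treat $n=1$. Constants depend on $G$ and $N$, and $\delta=|y-\alpha|$ is small. Exact zeros were handled in Section 2, so assume that no $t_k$ equals $\alpha$.

**The first $M$ evaluations.** Put $\omega_k(t):=\prod_{i\le k}(t-t_i)$. Suppose that $k\ge2$ and that $t_1,\dots,t_k$ lie within $\delta$ of $\alpha$. Their interpolant $P$ satisfies $G-P=\omega_kQ$, where $Q(t)=G[t_1,\dots,t_k,t]$. By the Hermite–Genocchi formula, each derivative of $Q$ is bounded near $\alpha$, uniformly in the nodes.

Consequently $P'\ge\mu/2$ on $|t-\alpha|\le3\delta$, and $|P(\alpha)|\le C|\omega_k(\alpha)|\le C\delta^2$. So $P$ has exactly one zero in this interval, and it is the real zero nearest to $t_k$. By induction,

$$
|t_{k+1}-\alpha|\le C|\omega_k(\alpha)|\le C\delta\min_{i\le k}|t_i-\alpha|,\qquad|\omega_k(\alpha)|\le C\delta^{2^{k-1}}.\tag{8}
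$$

Set $d:=|t_M-\alpha|$, $w:=|\omega_{M-1}(\alpha)|$ and $q:=2^{M-2}=2^{N-r-2}$. Then $d,w\le C\delta^q$, and $\omega=\omega_M$ satisfies $|\omega(\alpha)|=wd$.

Rescale by $t=\alpha+(t_M-\alpha)s$, and let $W(s):=\omega(t)/\omega(\alpha)$. By (8), the coefficients of $W$ are within $O(\delta)$ of those of $(1-s)^\nu$. Here $\nu=2$ if $M=2$, and $\nu=1$ otherwise.

**The last $r$ evaluations.** We show by induction on $j=0,\dots,r$ that $P_j$ is well defined and that

$$
|(G-P_j)^{(i)}(t)|\le Cwd^{\,j+1-i}\qquad(|t-\alpha|\le3d,\ 0\le i\le j+1),\tag{9}
$$

$$
|z_{j+1}-\alpha|\le Cwd^{\,j+1}.\tag{10}
$$

Estimate (10) follows from (9) by the monotonicity argument above, now on $|t-\alpha|\le3d$.

To prove (9), write $G-P_0=\omega Q$. Let $T$ be the Taylor polynomial of $Q$ at $\alpha$ of degree $j-1$, with $T=0$ if $j=0$. The polynomials of degree less than $M+j$ that match the first $M$ data are $P_0+\omega(T+U)$ with $\deg U<j$.

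As a function of $s\in[-3,3]$, the remainder $Q-T$ and its first $j+1$ derivatives are $O(d^j)$. In the variable $s$, the remaining interpolation conditions are

$$
(WU)^{(i)}(s_i)=\bigl(W(Q-T)\bigr)^{(i)}(s_i),\qquad1\le i\le j,
$$

where $s_i$ corresponds to $z_i$. The induction hypothesis gives $s_i=O(\delta)$. The matrix of this system is therefore within $O(\delta)$ of the matrix of

$$
U\mapsto\bigl(((1-s)^\nu U)^{(i)}(0)\bigr)_{i=1}^j.
$$

This map is invertible. Indeed, a kernel element satisfies $(1-s)^\nu U=a+bs^{j+1}$. If $\nu=1$, comparing degrees gives $b=0$. If $\nu=2$, differentiating at $s=1$ gives $b=0$. In both cases, evaluating at $s=1$ gives $a=0$.

Hence $U$ exists, is unique, and has coefficients $O(d^j)$ in the variable $s$. Since $G-P_j=\omega(\alpha)W(Q-T-U)$, we obtain (9).

**Part (a).** Let $E:=G-P_r$. For $1\le i\le r$ we have $E^{(i)}(z_i)=0$. Therefore

$$
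|E^{(i)}(\alpha)|\le|z_i-\alpha|\sup_{|t-\alpha|\le3d}|E^{(i+1)}(t)|\le Cwd^i\cdot wd^{r-i}\le C\delta^{(r+2)q}.
$$

Also $|\hat y-\alpha|\le Cwd^{r+1}\le C\delta^{(r+2)q}$, and $P_r^{(i+1)}$ is bounded on the interval by (9). Thus $P_r^{(i)}(\hat y)-G^{(i)}(\alpha)=O(\delta^{(r+2)q})$. The expression for $\nabla^r\Phi$ in Section 2.2 is locally Lipschitz in these quantities, which proves (a).

**Part (b).** The node $\bar z$ corresponds to $s_1+W(s_1)/W'(s_1)=-1/\nu+O(\delta)$. It is therefore a new node within $3d$ of $\alpha$.

Let $\Omega(t):=\omega(t)(t-\bar z)$. On $|t-\alpha|\le3d$ we have $|\Omega^{(i)}|\le Cwd^{2-i}$ for $i\le2$. By (5), $\Omega'(z_1)=0$, so (10) gives $|\Omega'(\alpha)|\le Cw^2d$.

The interpolation error is $E=\Omega\widetilde Q$, where $\widetilde Q$ has bounded derivatives. Hence (9) and (10) hold for $j=1$, and

$$
|E'(\alpha)|\le C(w^2d+wd^2)\le C\delta^{3q}.
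$$

The rest follows as in (a).

**Part (c).** Here $M=N$, and (9) gives $|G'(\hat y)-P_0'(\hat y)|\le Cw\le C\delta^{2^{N-2}}$. If $t_N=\alpha$, the same bound follows directly from $G-P_0=\omega Q$. If an earlier node equals $\alpha$, a spare evaluation gives $G'(\alpha)$. ∎

### B.2. Proof of Theorem 3.5

We use the following facts about semialgebraic sets (Bochnak et al., 1998).

- Sets defined by first-order formulas over the real field are semialgebraic.
- In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
- A semialgebraic function on a Euclidean space is differentiable outside a set of lower dimension.

**Lemma B.1.** *Let $F(\xi,t)$ be a real semialgebraic function, with $t\in\mathbb R$. There is a constant $C_F$ such that, for all $\xi$ and $\Lambda>0$, the set of $t$ where $\partial_tF$ exists and $|\partial_tF|>\Lambda|F|$ has measure at most $C_F/\Lambda$.*

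*Proof.* The set has a uniformly bounded number of components. It suffices to bound the length of a bounded interval $I$ contained in it.

For fixed $\xi$, the graph of $F(\xi,\cdot)$ has empty interior. Take the product of those defining polynomials of the graph that do not vanish identically for this $\xi$. This product vanishes on the graph. We obtain a nontrivial identity

$$
\sum_{i=0}^Da_i(t)F(\xi,t)^i=0,\qquad\deg a_i\le D,
$$

with $D$ independent of $\xi$.

On $I$, the function $F$ is strictly monotone. After halving $I$, we may assume that $F$ has no zero in its interior. Then $\log|F|$ is monotone, with slope of modulus greater than $\Lambda$.

Take $L:=2(D+1)^2+1$ interior points with spacing $\sigma:=|I|/(L+1)$. Discard each point at distance less than $\sigma/2$ from a complex zero of some nonzero $a_i$. More than $(D+1)^2$ points remain. Between any two of them, the modulus of each nonzero $a_i$ changes by a factor of at most $(1+2L)^D$.

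At each remaining point, the two largest terms of the identity have moduli within a factor $D$ of each other. By the pigeonhole principle, two points have the same ordered pair of largest terms. Comparing these points gives

$$
e^{\Lambda\sigma}\le D(1+2L)^{2D}.
$$

Hence $|I|\le C/\Lambda$. ∎

Now fix $y\in[-\frac12,\frac12]$ and $0<\delta<\frac14$, and define

$$
\mathcal B_{y,\delta}:=\{h\in\mathcal B:|\alpha(h)-y|\le\delta\},\qquad\|\varphi\|_\delta^2:=\|\varphi\|^2+\varphi(y)^2/\delta^2.
$$

Let $K_k\subset V$ be the common kernel of the first $k$ measured functionals, with $K_0=V$. Both $K_k$ and $K_{k+1}$ are determined by the first $k$ answers. We write $\partial_\varphi$ for the derivative with respect to $h$ in the direction $\varphi$, with all parameters held fixed.

**Lemma B.2.** *Let $F(\xi,h)$ be a real semialgebraic function, with $h\in\mathcal B$, and let $\xi$ be a Borel function of the first $k$ answers. Outside a subset of $\mathcal B_{y,\delta}$ of Lebesgue measure at most $C_F\delta/\Lambda$, the restriction of $F(\xi,\cdot)$ to $h+K_k$ is differentiable at $h$ and*

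$$
|\partial_\varphi F(\xi,h)|\le\Lambda|F(\xi,h)|\,\|\varphi\|_\delta\qquad\text{for all }\varphi\in K_k.\tag{11}
$$

*The constant $C_F$ is independent of $y$, $\delta$, $\Lambda$ and the method.*

*Proof.* Extend $F$ by zero outside $\mathcal B$. Let $\gamma$ be the standard Gaussian measure of $(V,\|\cdot\|_\delta)$, centered at the constant polynomial $-y$.

For $h\in\mathcal B_{y,\delta}$ we have $|h(y)+y|=|G_h(y)|\le\frac32\delta$. So $h$ lies within $\|\cdot\|_\delta$-distance $3$ of the center. The quadratic form $\|\cdot\|_\delta^2$ has determinant at least $\delta^{-2}$. Hence $\gamma$ has Lebesgue density at least $c/\delta$ on $\mathcal B_{y,\delta}$.

Condition on the first $k$ answers. This fixes $\xi$ and $K_k$. By induction on $k$, the conditional law of $h$ is a standard Gaussian on a translate of $K_k$. On this translate, $F(\xi,\cdot)$ is differentiable almost surely.

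Choose a $\|\cdot\|_\delta$-orthonormal basis of $K_k$. Apply Lemma B.1, with threshold $\Lambda/\sqrt{N+1}$, on every line parallel to a basis vector. The functions $t\mapsto F(\xi,h+t\varphi)$ form one semialgebraic family, so the constant is uniform. By Fubini's theorem, (11) fails with conditional probability at most $C/\Lambda$. Averaging over the answers and dividing by the density bound proves the lemma. ∎

**The quantities to be tracked.** For a subspace $K\subset V$, let $e_i(K)\in K$ represent the functional $\varphi\mapsto\varphi^{(i)}(\alpha)$ on $K$. Representation and orthogonality refer to the ordinary norm $\|\cdot\|$. With $K$ fixed,

$$
\partial_\varphi e_i(K)=(\partial_\varphi\alpha)\,e_{i+1}(K),\qquad\partial_\varphi\alpha=-\varphi(\alpha)/G_h'(\alpha).\tag{12}
$$

Let $\mathcal E_j(K):=\operatorname{span}\{e_l(K):l<j\}$. For $0\le j\le i\le N$, write the component of $e_i(K)$ orthogonal to $\mathcal E_j(K)$ as

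$$
R_{j,i}(K)=e_i(K)-\sum_{l<j}c^{\,j,i}_l(K)\,e_l(K),
$$

using the coefficient vector of least norm. Put $\rho_j(K):=\|R_{j,j}(K)\|$. For $0\le k<N$, also define

$$
S_{j,k}:=e_j(K_k)-\sum_{l<j}c_l^{\,j,j}(K_{k+1})\,e_l(K_k)-R_{j,j}(K_{k+1}).\tag{13}
$$

The projection of $e_l(K_k)$ onto $K_{k+1}$ is $e_l(K_{k+1})$. Hence $S_{j,k}$ lies in $K_k\cap K_{k+1}^\perp$, a space of dimension at most one.

Encode subspaces by their orthogonal projectors. All these quantities are then semialgebraic in the subspaces and $h$, as are $\alpha$ and the $\theta_i$.

Fix $\Lambda\ge1$. Call $h\in\mathcal B_{y,\delta}$ *regular* if the conclusion of Lemma B.2 holds for the following functions.

1. Along $K_k$, for each $k<N$: all coordinates of $R_{j,i}(K_{k+1})$, $c^{\,j,i}(K_{k+1})$ and $S_{j,k}$.
2. Along $K_N$: the errors $\theta_i-\hat\theta_i$.
3. For a Hermite method, along $K_{k-1}$: the difference $\alpha-\zeta_k$, where $\zeta_k$ is the $k$-th evaluation point. A point outside $[-2,2]$ reveals nothing about $h$, and in that case we set $\zeta_k:=2$.

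The irregular $h$ have measure at most $C_0\delta/\Lambda$, where $C_0$ depends only on $N$ and the fixed family.

From now on, $h$ is regular. The positive constants $c,C$ may also depend on $\Lambda$, but not on $h$, $y$ or $\delta$.

For $\|\varphi\|\le1$ we have $|\varphi(y)|\le|\varphi(\alpha)|+C\delta$, so

$$
\|\varphi\|_\delta\le C\bigl(1+|\varphi(\alpha)|/\delta\bigr).\tag{14}
$$

If $\rho_0(K_k)>0$, apply (14) to $e_0(K_k)/\rho_0(K_k)$ and rescale. By (12), this gives a direction $\varphi_k\in K_k$ with

$$
\|\varphi_k\|_\delta=1,\qquad\tau_k:=|\partial_{\varphi_k}\alpha|\ge c\min\{\delta,\rho_0(K_k)\}.\tag{15}
$$

**Lemma B.3.** *Let $\pi_0:=0$ and $\pi_k:=2^{k-1}$ for $k\ge1$. For $0\le k\le N$ and $0\le j\le N-k$,*

$$
\rho_j(K_k)\ge c\delta^{\pi_k},\qquad\tau_k\ge c\delta^{\max\{1,\pi_k\}}.
$$

*Proof.* The second bound follows from the first and (15). The first holds for $k=0$, because the derivatives of orders $0,\dots,N$ at $\alpha$ are independent on $V$, uniformly for $|\alpha|\le\frac14$.

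Assume both bounds for $k$, and let $j\le N-k-1$. Write $R:=R_{j,j}(K_{k+1})$, $S:=S_{j,k}$ and $\partial:=\partial_{\varphi_k}$. By (13),

$$
R+S\in e_j(K_k)+\mathcal E_j(K_k).
$$

If $S=0$, then $\|R\|\ge\rho_j(K_k)$.

If $S\ne0$, then $S$ varies within a fixed line. Regularity gives $\partial S=\beta S$ with $|\beta|\le\Lambda$. By (12) and (13),

$$
\partial R-\beta R=\partial(R+S)-\beta(R+S)\in(\partial\alpha)\,e_{j+1}(K_k)+\mathcal E_{j+1}(K_k).
$$

The left side has norm at most $2\Lambda\|R\|$, so $\tau_k\rho_{j+1}(K_k)\le2\Lambda\|R\|$.

In both cases,

$$
\rho_j(K_{k+1})\ge\min\Bigl\{\rho_j(K_k),\ \frac{\tau_k}{2\Lambda}\rho_{j+1}(K_k)\Bigr\}.
$$

Since $\pi_{k+1}=\pi_k+\max\{1,\pi_k\}$, the induction is complete. ∎

The next lemma controls the root and its derivatives simultaneously.

**Lemma B.4.** *Let $0\le r\le N-2$ and $q=2^{N-r-2}$. There is $\varphi\in K_N$ with $\|\varphi\|=1$ and*

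$$
\max_{0\le i\le r}\delta^{qi}|\varphi^{(i)}(\alpha)|\ge c\delta^{(r+2)q}.
$$

*Proof.* Let $M=N-r$. In this proof, $e_i$, $\mathcal E_j$, $R_{j,i}$, $c^{\,j,i}$ and $\rho_j$ refer to $K_M$. By Lemma B.3,

$$
\rho_j\ge c\delta^{2q}\quad(j\le r),\qquad\tau:=\tau_{M-1}\ge c\delta^q.
$$

Put $A_{j,i}:=\|R_{j,i}\|/\rho_j$, with $A_{-1,i}:=0$ and $c^{\,0,i}_{-1}:=0$. Let $0\le j\le i<r$. Differentiating the definition of $R_{j,i}$ along $\varphi_{M-1}$ gives

$$
\partial R_{j,i}\in(\partial\alpha)\bigl(e_{i+1}-c^{\,j,i}_{j-1}e_j\bigr)+\mathcal E_j.
$$

Project onto $\mathcal E_j^\perp$ and use regularity:

$$
\|R_{j,i+1}-c^{\,j,i}_{j-1}R_{j,j}\|\le(\Lambda/\tau)\|R_{j,i}\|.
$$

For $j\ge1$, the decomposition $R_{j-1,i}=R_{j,i}+c^{\,j,i}_{j-1}R_{j-1,j-1}$ is orthogonal. Hence $|c^{\,j,i}_{j-1}|\le A_{j-1,i}$, and

$$
A_{j,i+1}\le(\Lambda/\tau)A_{j,i}+A_{j-1,i},\qquad A_{j,j}=1.
$$

Pascal's rule now gives

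$$
A_{j,i}\le\binom ij(\Lambda/\tau)^{i-j}\le C\delta^{-q(i-j)}\qquad(0\le j\le i\le r).\tag{16}
$$

The vectors $b_j:=R_{j,j}/\rho_j$, for $0\le j\le r$, are orthonormal in $K_M$. Since $K_N$ has codimension at most $r$ in $K_M$, it contains a unit vector $\varphi=\sum_{j\le r}a_jb_j$. For this vector,

$$
\varphi^{(i)}(\alpha)=\rho_ia_i+\sum_{j<i}\langle e_i,b_j\rangle a_j,\qquad|\langle e_i,b_j\rangle|\le A_{j,i}\rho_j.
$$

Set $X_j:=\delta^{qj}\rho_ja_j$. By (16), the vector $(\delta^{qi}\varphi^{(i)}(\alpha))_{i\le r}$ is the image of $X$ under a triangular matrix with unit diagonal and entries bounded by $C$. The inverse of such a matrix is also bounded. Since $\max_j|X_j|\ge c\delta^{qr}\delta^{2q}$, the lemma follows. ∎

We next convert an undetected perturbation into an estimation error.

**Lemma B.5.** *Let $\varphi\in K_N$ with $\|\varphi\|\le1$, let $0<\lambda\le1$, and put $J:=\max_{i\le r}\lambda^i|\varphi^{(i)}(\alpha)|$. Then*

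$$
\max_{i\le r}\lambda^i|\hat\theta_i-\theta_i|\ge c\min\{J,\delta\}.
$$

*Proof.* Differentiating $G_h(Y_h(s))=s$ gives $\partial_\varphi Y_h=-\varphi(Y_h)Y_h'$ near $s=0$. Hence $\partial_\varphi\theta_i$ equals $-Y_h'(0)^{i+1}\varphi^{(i)}(\alpha)$ plus a combination of lower derivatives of $\varphi$ at $\alpha$ with bounded coefficients.

Since $Y_h'(0)\ge\frac23$, inverting this triangular system gives $|\varphi^{(i)}(\alpha)|\le C\max_{j\le i}|\partial_\varphi\theta_j|$. Using $\lambda\le1$, regularity and (14), we obtain

$$
J\le C\max_{i\le r}\lambda^i|\partial_\varphi\theta_i|\le C(1+J/\delta)\max_{i\le r}\lambda^i|\hat\theta_i-\theta_i|.\qquad∎
$$

We now prove each part of the theorem for regular $h$ at the fixed pair $(y,\delta)$, and then pass to the limit.

**Part (a).** Lemmas B.4 and B.5, with $\lambda=\delta^q$, give

$$
\max_{i\le r}\delta^{qi}|\hat\theta_i-\theta_i|\ge c\delta^{(r+2)q}.\tag{17}
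$$

**Part (b).** When $N=2$, the space $K_2$ contains a unit polynomial of degree at most two. Hence $\max_{i\le2}\|e_i(K_2)\|\ge c$.

Regularity of $e_1(K_2)=R_{0,1}(K_2)$ along $\varphi_1$ gives $\tau_1\|e_2(K_2)\|\le\Lambda\|e_1(K_2)\|$. Since $\tau_1\ge c\delta$, we get $\max_{i\le1}\|e_i(K_2)\|\ge c\delta$. Apply Lemma B.5, with $\lambda=1$ and $r=1$, to the larger of these two vectors after normalizing it. This gives

$$
\max_{i\le1}|\hat\theta_i-\theta_i|\ge c\delta.\tag{18}
$$

**Part (c).** Let $q=2^{N-4}$. For a Hermite method, $\omega(t):=\prod_{k=1}^N(t-\zeta_k)$ belongs to $K_N$, and $\|\omega\|\le C$. Regularity and Lemma B.3 give

$$
|\alpha-\zeta_k|\ge\tau_{k-1}/\Lambda\ge c\delta^{\max\{1,\pi_{k-1}\}}.
$$

List the real numbers $1/(\alpha-\zeta_k)$ as $u_1,\dots,u_N$ in order of decreasing modulus. Then

$$
|\omega(\alpha)u_1u_2|\ge\prod_{k\le N-2}|\alpha-\zeta_k|\ge c\delta^{2q},\qquad|u_3|\le\max_{k\le N-2}|\alpha-\zeta_k|^{-1}\le C\delta^{-q}.
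$$

Put $J:=\max_{i\le2}|\omega^{(i)}(\alpha)|$. There are two cases.

If $|u_3|\le|u_2|/N^2$, then $u_1u_2$ dominates the sum in $\omega''(\alpha)=2\omega(\alpha)\sum_{k<l}u_ku_l$. Hence $J\ge|\omega(\alpha)u_1u_2|\ge c\delta^{2q}$.

Otherwise $|u_2|\le C\delta^{-q}$, and

$$
2J^2\ge\omega'(\alpha)^2-\omega(\alpha)\omega''(\alpha)=\omega(\alpha)^2\sum_ku_k^2\ge|\omega(\alpha)u_1|^2\ge c\delta^{6q}.
$$

In both cases $J\ge c\delta^{3q}$. Lemma B.5, applied to $\omega/\|\omega\|$ with $\lambda=1$ and $r=2$, gives

$$
\max_{i\le2}|\hat\theta_i-\theta_i|\ge c\delta^{3q}.\tag{19}
$$

**Passing to a fixed problem.** Let $Z_\delta$ be the set of $h\in\mathcal B$ for which (17) fails for almost every $y$ with $|y-\alpha(h)|\le\delta$. For each $y$, it can fail only at irregular $h$. By Fubini's theorem,

$$
2\delta\operatorname{Leb}(Z_\delta)\le\int_{-1/2}^{1/2}\frac{C_0\delta}{\Lambda}\,dy,\qquad\text{so}\qquad\operatorname{Leb}(Z_\delta)\le\frac{C_0}{2\Lambda}.
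$$

If the upper limit in (a) is zero for some $h$, then $h\in Z_{1/l}$ for all large integers $l$. By Fatou's lemma, the set of such $h$ has outer measure at most $C_0/(2\Lambda)$. This set does not depend on $\Lambda$, so it is null. The same argument applied to (18) and (19) proves (b) and (c). ∎

### B.3. Proof of Corollary 3.6

By (7), an estimate of $\nabla^r\Phi(0)$ of order $p$ provides estimates of $\theta_0,\dots,\theta_r$ of order $p$. Theorem 3.5 therefore gives the impossibility statements in (a), (b) and (d). Theorem 3.4(a) and formula (2) give attainability.

For (c), Theorem 3.4 attains both $(4q,2q)$ and $(3q,3q)$. Conversely, Theorem 3.5(a) with $r=0$ gives $p_0\le4q$, and part (a) of the corollary gives $p_1\le3q$. Finally, apply Theorem 3.5(a) with $r=1$. Take $\hat\theta_0$ from the estimate of $y^*$ and $\hat\theta_1$ from the estimate of $\nabla\Phi$. This shows that $p_0\le3q$ or $p_1\le2q$, which leaves exactly the two stated regions. ∎
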